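# Universal Benefit of Interpolation in Nearest Neighbor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolating weights are known to improve the leading constant in the risk of the $k$-nearest neighbors ($k$-NN) algorithm when the regression function is smooth. Bounded weights improve it even more, so it has been unclear whether interpolation itself brings any benefit. We show that it does. For every dimension $d$ and every exponent $(d-1)/2<\gamma<d/2$, we construct a decreasing weight function with singularity $t^{-\gamma}$ that has smaller mean squared error than $k$-NN for *every* square-integrable regression function and *every* noise distribution of finite variance. The inequality holds at finite sample sizes, under any smooth positive design density on the torus. Conversely, no decreasing weight function achieves this without interpolating. Every nonconstant bounded one, even with an oracle number of neighbors, loses to $k$-NN by a constant factor at infinitely many sample sizes, for a regression function of any prescribed Hölder smoothness below two. The same is true of singularities with $\gamma<(d-1)/2$ or $d/2\le\gamma<d$. The effect of the distance metric is also discussed.

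## 1 Introduction

Classical learning theory warns against predictors that fit noisy training data exactly, yet such predictors often generalize well [17]. Local averaging is the simplest setting in which to study this, because a weighted average interpolates the data as soon as its weight function is singular at zero distance. Such estimators can be consistent [8], minimax rate-optimal [2, 3] and adaptive [5], and a similar mechanism works for kernel machines and wide networks [10]. Other works describe when interpolation does harm [1, 13]. The positive results in this list say that an interpolating method can match a classical one. They give no reason to prefer it.

Xing, Song and Cheng [16] took a further step. For smooth regression functions and $\gamma<d/3$, they computed the asymptotic risk of the interpolated nearest neighbors algorithm (interpolated-NN) with weight function $t^{-\gamma}$, and found that a small positive $\gamma$ strictly improves on $k$-NN. Two questions remain. First, their comparison comes from a second-order Taylor expansion, whereas nearest neighbor methods are valued because they require no smoothness. Does the benefit hold for all regression functions? Second, as they point out, the optimally weighted nearest neighbors algorithm (OWNN) of Samworth [14] has a still smaller constant and does not interpolate. Is there any benefit that is due to interpolation, and not merely to unequal weighting?

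This paper answers both questions for regression with the Euclidean distance on the torus.

1. **Interpolation gives a universal improvement** (Theorem 3.1). For $(d-1)/2<\gamma<d/2$, adding one step to $t^{-\gamma}$ yields an interpolated-NN estimator with smaller risk than $k$-NN for every conditional law of the response with a finite second moment. The sample size needed for this does not depend on that law. In particular, $k$-NN is inadmissible.
2. **Among decreasing weight functions, only interpolation does** (Theorem 4.1). A nonconstant weight function that is asymptotically never worse than $k$-NN must be unbounded. If it behaves like $t^{-\gamma}$ with $\gamma<d$, then $(d-1)/2\le\gamma<d/2$.

Hence the advantage of OWNN over $k$-NN can be reversed as soon as the smoothness drops below two. For $d\ge3$ the same holds for every positive interpolation level covered by [16]. A universal benefit requires strong interpolation, within $1/2$ of the level at which the weights lose their second moment.

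The reason is visible in the frequency domain. The sharp edge of the $k$-NN window leaves a ripple of size $t^{-(d+1)/2}$ in its Fourier transform, so $k$-NN recovers a little of the signal at certain arbitrarily high frequencies. A competitor must stay above this ripple. A decreasing window can do so only by copying the whole edge, in which case it is $k$-NN, or by having a singularity at its center. A singularity of order $\gamma$ contributes $t^{\gamma-d}$, which exceeds the ripple when $\gamma>(d-1)/2$.

Comparing smoothers frequency by frequency is an old idea. Cohen [7] characterized the admissible linear estimators of a Gaussian mean through their spectrum. Cline [6], whose work is closest to ours in method, showed that a kernel density estimator is admissible exactly when the Fourier transform of its kernel lies in $[0,1]$. Those results place no sign or monotonicity constraint on the competitor, and they do not cover prediction with random, location-dependent neighborhoods. Here it is the monotonicity constraint that forces interpolation. Fitting the training data is also known to be necessary in some long-tailed and high-dimensional models [4, 9]. Our result is of a different kind: the dimension and the noise level are fixed, and the benchmark $k$-NN is consistent.

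The paper is organized as follows. Section 2 defines the estimators. Section 3 presents the universal improvement. Section 4 presents its converse and the effect of the distance metric. Section 5 concludes, and all proofs are in the appendices.

## 2 Weighted and Interpolated Nearest Neighbors

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d., with $X$ in the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $Y$ real. The distance between $x$ and $y$ is the Euclidean length of the representative of $y-x$ in $[-\frac12,\frac12)^d$. Let $\mu$ be the law of $X$, and put
$$\eta(x)=\mathbb E(Y\mid X=x),\qquad \sigma^2(x)=\operatorname{Var}(Y\mid X=x),\qquad \bar\sigma^2=\mathbb E\sigma^2(X).$$
For a test point $x$, let $X^i$ be its $i$th nearest neighbor, $Y^i$ the corresponding response and $R_i$ the distance.

A *weight function* is a nonincreasing $\phi:(0,1)\to(0,\infty)$ with $\int_0^1\phi(t)t^{d-1}dt<\infty$. Following [2, 16], for $1\le k<n$ define
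$$\widehat\eta_{k,n,\phi}(x)=\sum_{i=1}^kW_iY^i,\qquad W_i=\frac{\phi(R_i/R_{k+1})}{\sum_{j=1}^k\phi(R_j/R_{k+1})}.$$
The choice $\phi\equiv1$ gives $k$-NN. If $\phi(0+)=\infty$, then $\widehat\eta_{k,n,\phi}(x)\to Y_i$ as $x\to X_i$, so the estimator interpolates. If $\phi$ is bounded and $k\ge2$, it does not. Performance is measured by
$$\mathrm{MSE}(k,n,\phi)=\mathbb E\big(\widehat\eta_{k,n,\phi}(X)-\eta(X)\big)^2,\qquad \mathrm{MSE}(n,\phi)=\min_{1\le k<n}\mathrm{MSE}(k,n,\phi).$$

We write $v_d$ for the volume of the unit ball. The Fourier coefficients of a function $F$ on $\mathbb T^d$ are $F_\xi$, $\xi\in2\pi\mathbb Z^d$.

## 3 Universal Benefit of Interpolated-NN

### 3.1 Model Assumptions

* **A.1** $X$ has a positive density $f\in C^\infty(\mathbb T^d)$.
* **A.2** $\mathbb EY^2<\infty$.

Assumption A.1 concerns only the design, and the torus removes boundary effects. The estimator does not use $f$. Under A.2 the regression function may be unbounded and nowhere continuous, and the noise may be heteroscedastic. Binary responses are included, in which case the MSE is the excess Brier score.

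### 3.2 Main Theorem

**Theorem 3.1.** *Let $d\ge1$ and $(d-1)/2<\gamma<d/2$. There are constants $\lambda>1$, $\kappa>0$ and $c_0>0$, depending only on $(d,\gamma)$, such that the interpolating weight function*
$$\phi_\gamma(t)=t^{-\gamma}+\kappa\,1\{t<1/\lambda\}$$
*has the following property. For each $f$ satisfying A.1 there are $k_0$ and $c_1>0$ such that, for all $k_0\le k\le n/k_0$ and all conditional laws of $Y$ given $X$ satisfying A.2,*
$$\mathrm{MSE}\big(\lceil\lambda^dk\rceil,n,\phi_\gamma\big)\le\mathrm{MSE}(k,n,1)-c_0\frac{\bar\sigma^2}{k}-c_1\mathcal D(\eta),$$
*where*
$$\mathcal D(\eta)=\sum_{\xi\ne0}\min\big\{|h\xi|^4,\,|h\xi|^{\gamma-d}\big\}\,|\eta_\xi|^2,\qquad h=\Big(\frac{k}{v_dn}\Big)^{1/d}.$$
*In particular, the improvement is strict unless $Y$ is almost surely constant.*

None of the constants depends on $\eta$ or on the noise. The two subtracted terms are a gain in variance and a gain in squared bias, and they occur together.

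The proof is in Appendix B and has three ingredients.

(a) For $\gamma>(d-1)/2$, the Fourier transform of the normalized window $|u|^{-\gamma}1\{|u|<1\}$ lies strictly above that of the uniform window at every nonzero frequency. This remains true after a slight widening. Mixing a little of the widened window into the uniform one then lowers the variance as well.

(b) When $f$ is not constant, the neighborhood radius varies with $x$ and the bias is not diagonal in the Fourier basis. An approximation with small relative error does not suffice, because the relative gain tends to zero at high frequencies. We prove an operator inequality in which every error is small compared with the gain itself.

(c) Random sampling of $\eta$ inside the neighborhood creates a further variance term. Our estimator reduces it at very low and very high frequencies. At the remaining frequencies it is absorbed by the gain in bias.

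### 3.3 Performance under the Optimal Choice of $k$

The improvement persists when both algorithms are optimally tuned.

**Corollary 3.2.** *Assume A.1 and A.2, that $\bar\sigma^2>0$, and that $\eta$ is not almost everywhere constant. Then*
$$\mathrm{MSE}(n,\phi_\gamma)<\mathrm{MSE}(n,1)\quad\text{for all sufficiently large }n.$$
*Suppose in addition that $\eta$ belongs to the Sobolev space $H^2$, or that $\sum_{|\xi|>N}|\eta_\xi|^2\asymp N^{-2\alpha}$ as $N\to\infty$ for some $\alpha>0$. Then*
$$\limsup_{n\to\infty}\frac{\mathrm{MSE}(n,\phi_\gamma)}{\mathrm{MSE}(n,1)}<1.$$

Thus a single weight function improves the multiplicative constant at every polynomial level of smoothness. The proof is in Appendix C.

## 4 Necessity of Interpolation

### 4.1 Main Theorem

We now show that the weight function has to be singular. To make the statement as strong as possible, the competitor chooses its number of neighbors with knowledge of the distribution, and the distribution does not change with $n$. Set $\phi(1)=0$, and let $|d\phi|$ be the Stieltjes measure of $-\phi$ on $(0,1]$.

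**Theorem 4.1.** *Let $\phi$ be a nonconstant weight function satisfying one of the conditions*
$$\text{(a)}\ \int_{(0,1]}t^{(d-1)/2}\,|d\phi|(t)<\infty,\qquad\qquad\text{(b)}\ \int_0^1\phi(t)^2t^{d-1}dt=\infty.$$
*There is $\varepsilon>0$ with the following property. For every $\alpha\in(0,2)$ there is a nonconstant $\eta$ in the Hölder class $C^\alpha(\mathbb T^d)$ such that, for uniform $X$ and independent standard normal noise,*
$$\limsup_{n\to\infty}\frac{\mathrm{MSE}(n,\phi)}{\mathrm{MSE}(n,1)}\ge1+\varepsilon.$$
*The same holds for the rank-based weights $W_i\propto\int_{(i-1)/k}^{i/k}\phi(y^{1/d})\,dy$.*

Condition (a) holds for every bounded $\phi$. It also holds if $\phi(t)=O(t^{-\gamma})$ with $\gamma<(d-1)/2$, by summing over dyadic intervals. The rank-based weights with $\phi(t)=1-t^2$ are exactly those of OWNN [14, (1.1)].

The proof is in Appendix D. If no distribution favored $k$-NN, a separation argument would produce a mixture of dilations of the window whose Fourier transform lies above that of the uniform window. Under (a), the high-frequency behavior of this mixture forces it to be the uniform window itself. Unfavorable regression functions therefore exist at every large sample size, and a lacunary series combines them into one.

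### 4.2 Range of Interpolation Levels

Call a nonconstant weight function *safe* if $\limsup_n\mathrm{MSE}(n,\phi)/\mathrm{MSE}(n,1)\le1$ for every distribution satisfying A.1 and A.2 with $\bar\sigma^2>0$ and nonconstant $\eta$. Corollary 3.2 and Theorem 4.1 immediately give the following.

**Corollary 4.2.** *Safe weight functions exist in every dimension, and all of them interpolate. If a safe $\phi$ satisfies $\phi(t)\asymp t^{-\gamma}$ as $t\to0$, then $(d-1)/2\le\gamma<d/2$. Every $\gamma$ with $(d-1)/2<\gamma<d/2$ occurs.*

**Remark 4.3.** The necessity statement concerns nonincreasing weight functions that are fixed as $n$ grows, which is the setting of [2, 16]. It does not cover nonmonotone weights, or a singularity truncated at a height that grows with $n$. The constant $\varepsilon$ in Theorem 4.1 depends on $\phi$.

### 4.3 Effect of Distance Metric

For smooth regression functions, the performance ratio in [16] is the same for all $\mathcal L_p$ distances. The universal benefit does depend on the metric. A unit ball with a flat face has a ripple of size $t^{-1}$ in the direction normal to that face, and for $d\ge3$ no square-integrable singularity can exceed it.

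**Corollary 4.4.** *Let $d\ge3$, and let both algorithms use the $\mathcal L_1$ distance, or both the $\mathcal L_\infty$ distance. Then the conclusion of Theorem 4.1 holds for every nonconstant weight function, so none is safe.*

The proof is in Appendix E.

## 5 Conclusion

Among decreasing nearest neighbor weight functions, interpolation has a benefit that cannot be obtained without it: an improvement over $k$-NN that holds for all regression functions. For power singularities, the levels with this property form an interval of length $1/2$ ending at $d/2$.

Several questions are not settled here. The endpoint $\gamma=(d-1)/2$ remains open for $d\ge2$. We have not optimized $c_0$, which may be small, and $k_0$ is not explicit. The proof of Theorem 3.1 uses a smooth design density on a space without boundary. Finally, all results are for squared loss, and we make no claim about misclassification regret.

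## Appendix A. Preliminary Lemmas

Put $\nu=d/2$ and $a=(d+1)/2$. In Appendices A–C, let $s=d-\gamma$, so that $\nu<s<a$. Positive constants $c,C$ may change from line to line. For a radial density $K$ on $\mathbb R^d$, write $\widetilde K(t)=\int K(u)e^{itu_1}du$. Define the probability densities
$$K_0(u)=\frac{1\{|u|<1\}}{v_d},\qquad G(u)=\frac{s}{d\,v_d}|u|^{-\gamma}1\{|u|<1\},$$
and let $m=\widetilde K_0$.

We use two standard facts about Bessel functions [15].

* $m(t)=C_dt^{-\nu}J_\nu(t)$ and $m'(t)=-C_dt^{-\nu}J_{\nu+1}(t)$, with $C_d>0$.
* For real $t\ge1/2$, each of $J_\nu(t)$ and $J_{\nu+1}(t)$ equals $\operatorname{Re}\{e^{it}\mathfrak a(t)\}$ for a function $\mathfrak a(z)$ that is analytic and $O(|z|^{-1/2})$ on $\operatorname{Re}z\ge1/2$. Moreover $t^am(t)=C\cos(t-\pi a/2)+o(1)$ as $t\to\infty$.

### A.1 Construction of the weight function

**Lemma A.1.** *For all $t>0$,*
$$\widetilde G(t)-m(t)=\frac{\gamma C_d}{d}\,t^{-s}\int_0^tx^{s-\nu}J_{\nu+1}(x)\,dx>0.\tag{A.1}$$
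*For $t\ge1$,*
$$m(t)=\operatorname{Re}\{e^{it}\beta_0(t)\},\qquad\widetilde G(t)=c_*t^{-s}+\operatorname{Re}\{e^{it}\beta_1(t)\},\tag{A.2}$$
*where $c_*>0$ and $|\beta_i^{(j)}(t)|\le C_jt^{-a-j}$ for all $j\ge0$.*

*Proof.* Direct integration gives
$$G=\frac sdK_0+\frac\gamma d\int_0^1sr^{s-1}\,r^{-d}K_0(\cdot/r)\,dr.$$
Taking Fourier transforms and integrating by parts, we obtain $\widetilde G(t)-m(t)=-\frac\gamma dt^{-s}\int_0^tx^sm'(x)dx$. This is the identity in (A.1).

For positivity we use the classical Sturm comparison of successive arches, as in [12]. The function $y(x)=\sqrt xJ_{\nu+1}(x)$ solves $y''+qy=0$, where $q(x)=1-\{(\nu+1)^2-\frac14\}/x^2$ is strictly increasing. At a positive zero $z$, put $y_\pm(x)=|y(z\pm x)|$. Until one of $y_\pm$ vanishes again,
$$(y_+'y_--y_+y_-')'=-\{q(z+x)-q(z-x)\}\,y_+y_-<0,$$
so $y_+/y_-$ decreases strictly from $1$. Hence each arch of $|y|$ lies under the reflection of the preceding one.

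The integrand in (A.1) is $x^{s-a}y(x)$, and $x^{s-a}$ decreases to zero. Its integrals over successive arches therefore alternate in sign, starting with a positive one, and decrease strictly to zero in absolute value. So the integral in (A.1) is positive for every $t$ and has a positive limit. This limit defines $c_*$.

Finally, rotating the contour gives
$$\int_t^\infty x^{s-\nu}e^{ix}\mathfrak a(x)\,dx=ie^{it}\int_0^\infty(t+iy)^{s-\nu}\mathfrak a(t+iy)e^{-y}dy.$$
The last integral is analytic in $t$ and is $O((\operatorname{Re}t)^{s-a})$. Cauchy's estimates on discs of radius $t/2$ give (A.2). ∎

**Lemma A.2.** *There are $\lambda>1$ and $\delta\in(0,1)$ such that $K_1=(1-\delta)K_0+\delta\lambda^{-d}G(\cdot/\lambda)$ has the following properties.*

*(i) $\widetilde K_1(\theta t)-m(t)\ge c\min(t^2,t^{-s})$ for all $t>0$ and all $\theta$ in a neighborhood of $1$.*

*(ii) Let $g_j=v_dK_j^2$, $A_j=\int g_j$ and $B_j=d^{-1}\int|u|^2g_j(u)du$. Then $A_1<A_0=1$ and $B_1<B_0$.*

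*Proof.* By Lemma A.1, the ratio $\{\widetilde G(\lambda t)-m(t)\}/\min(t^2,t^{-s})$ extends continuously to $(\lambda,t)\in[\frac12,2]\times[0,\infty]$ and is positive when $\lambda=1$. At $t=0$ this holds because the integral in (A.1) is asymptotic to a positive multiple of $t^{s+2}$. At $t=\infty$ the value is $c_*\lambda^{-s}$, because $s<a$.

By compactness we can fix $\lambda>1$ for which the ratio is bounded below by a positive constant. This gives (i) with $\theta=1$, for any $\delta$. The same compactness argument extends it to $\theta$ near $1$.

Let $G_\lambda=\lambda^{-d}G(\cdot/\lambda)$, which is square-integrable because $\gamma<d/2$. Positivity of the ratio at $t=0$ means that $\int|u|^2G_\lambda<\int|u|^2K_0$. The derivatives of $A_1$ and $B_1$ at $\delta=0$ are
$$2\Big(\int_{|u|<1}G_\lambda-1\Big)<0\qquad\text{and}\qquad\frac2d\Big(\int_{|u|<1}|u|^2G_\lambda-\int|u|^2K_0\Big)<0.$$
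So (ii) holds for small $\delta$. ∎

With $\kappa=(1-\delta)d\lambda^d/(\delta s)$, the kernel $K_1(u)$ is proportional to $\phi_\gamma(|u|/\lambda)$ on $\{|u|<\lambda\}$. These are the $\lambda$ and $\kappa$ of Theorem 3.1, and we take $c_0=(1-A_1)/2$.

### A.2 Operator estimates

For $0<h\le1$ write $\tau=h\xi$ and $\langle\tau\rangle=(1+|\tau|^2)^{1/2}$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $\mathbb T^d$, and put
$$\|F\|_{(r)}^2=\sum_\xi\langle\tau\rangle^{2r}|F_\xi|^2,\qquad\operatorname{Op}(b)F(x)=\sum_\xi b(x,\tau)F_\xi e^{i\xi\cdot x}.$$
Note that $|\langle F,F'\rangle|\le\|F\|_{(r)}\|F'\|_{(-r)}$. A symbol $b$, possibly depending on $h$, is *regular of order $q$* if
$$|\partial_x^\alpha b|+|\partial_x^\alpha\nabla_\tau b|\le C_\alpha\langle\tau\rangle^q\quad\text{for all multi-indices }\alpha.$$

The next lemma collects simple versions of the Sobolev mapping property and Gårding's inequality [18], and of the $L^2$ bound for oscillatory integrals [11]. We include proofs because we need the uniformity of the constants.

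**Lemma A.3.** *The following hold for small $h$, with constants independent of $h$.*

*(i) If $b$ is regular of order $q$, then $\|\operatorname{Op}(b)F\|_{(r)}\le C\|F\|_{(r+q)}$ for each real $r$.*

*(ii) If $b,b'$ are real and regular of orders $q,q'$, and $bb'\ge2c\langle\tau\rangle^{q+q'}$, then*
$$\operatorname{Re}\langle\operatorname{Op}(b)F,\operatorname{Op}(b')F\rangle\ge(c-Ch)\|F\|^2_{((q+q')/2)}.$$

*(iii) Let $b=e^{i\varrho(x)|\tau|}\beta(x,\tau)$, where $\varrho$ is real and bounded in $C^\infty$, $\beta$ vanishes for $|\tau|<L$ with $L\ge1$, and $|\partial_x^\alpha\beta|\le C_\alpha|\tau|^{q-a}$ for all $\alpha$. Then*
$$\|\operatorname{Op}(b)F\|_{(s/2)}\le CL^{s-a}\|F\|_{(q-s/2)},$$
*where $C$ does not depend on $L$.*

*Proof.* We repeatedly use Schur's test, by which a matrix with entries $O(\langle\xi-\xi'\rangle^{-d-1})$ is bounded on $\ell^2$. We also use Peetre's inequality, $\langle\tau'\rangle^r\le C\langle\tau\rangle^r\langle\xi-\xi'\rangle^{|r|}$.

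(i) By integration by parts in $x$, the Fourier matrix of $\operatorname{Op}(b)$ has entries $O(\langle\tau\rangle^q\langle\xi-\xi'\rangle^{-N})$ for every $N$. Apply the two facts above.

(ii) Let $w=\langle\tau\rangle^{(q+q')/2}$ and $e=(bb'-cw^2)^{1/2}$. Both are regular of order $(q+q')/2$. The form
$$\langle\operatorname{Op}(b)F,\operatorname{Op}(b')F\rangle-c\|\operatorname{Op}(w)F\|^2-\|\operatorname{Op}(e)F\|^2$$
has matrix
$$\int e^{i(\xi-\xi')\cdot x}\big[b(x,\tau)b'(x,\tau')-cw(\tau)w(\tau')-e(x,\tau)e(x,\tau')\big]dx.$$
The bracket vanishes when $\tau'=\tau$. By the mean value theorem, each of its $x$-derivatives is $O(h\,w(\tau)w(\tau')\langle\xi-\xi'\rangle^{N_0})$, where $N_0$ depends only on $q,q'$. After integration by parts, the entries are $O(h\,w(\tau)w(\tau')\langle\xi-\xi'\rangle^{-d-1})$. So the form is $O(h)\|\operatorname{Op}(w)F\|^2$.

(iii) For $M=2^iL$, $i\ge0$, let $F^M$ be the part of $F$ with $M\le|\tau|<2M$. Then
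$$(h\partial_x)^\alpha\operatorname{Op}(b)F^M=\sum_\xi F^M_\xi\,\beta_\xi(x)e^{i\Phi_\xi(x)},\qquad\Phi_\xi=\xi\cdot x+h|\xi|\varrho(x),$$
where $\beta_\xi$ and each of its derivatives are $O(M^{q-a+|\alpha|})$. If $h\|\nabla\varrho\|_\infty\le\frac12$, then $|\nabla(\Phi_\xi-\Phi_{\xi'})|\ge\frac12|\xi-\xi'|$. All derivatives of $\Phi_\xi-\Phi_{\xi'}$ of positive order are $O(|\xi-\xi'|)$.

Integrating by parts $d+1$ times shows that the Gram matrix of the functions $\beta_\xi e^{i\Phi_\xi}$ has entries $O(M^{2(q-a+|\alpha|)}\langle\xi-\xi'\rangle^{-d-1})$. Therefore
$$\|\operatorname{Op}(b)F^M\|_{(r)}\le CM^{q-a+r}\|F^M\|$$
for integers $r\ge0$, and by Hölder's inequality for real $r\ge0$. For $r=s/2$ the right side is at most $CM^{s-a}\|F\|_{(q-s/2)}$. Sum over $M$, using $s<a$. ∎

### A.3 A ratio of sample means

**Lemma A.4.** *Let $(w_i,\zeta_i)$, $i\le l$, be i.i.d. copies of $(w,\zeta)$, with sample means $\bar w,\bar\zeta$. Assume $\mathbb Ew=1$, $w\ge w_*>0$, $\mathbb Ew^{2+\epsilon}\le C$ for some $\epsilon>0$, $\mathbb E\zeta=0$ and $\mathbb E\zeta^2<\infty$. As $l\to\infty$,*
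$$l\,\mathbb E(\bar\zeta/\bar w)^2\le(1+o(1))\mathbb E\zeta^2,\qquad\big|l\,\mathbb E(\bar\zeta/\bar w)+\mathbb E(w\zeta)\big|\le o(1)(\mathbb E\zeta^2)^{1/2},$$
*where $o(1)$ depends only on $l,w_*,\epsilon,C$.*

*Proof.* Let $\bar w'$ be $\bar w$ with $w_1$ replaced by $w_*$. Then $w_*\le\bar w'\le\bar w$, and both means tend to $1$ in probability, uniformly by Chebyshev's inequality. We have
$$l\,\mathbb E(\bar\zeta/\bar w)^2=\mathbb E(\zeta_1^2\bar w^{-2})+(l-1)\mathbb E(\zeta_1\zeta_2\bar w^{-2}).$$
The first term is at most $\mathbb E\zeta^2\,\mathbb E(\bar w')^{-2}=(1+o(1))\mathbb E\zeta^2$.

In the second term, since the $\zeta_i$ are centered, we may replace $\bar w^{-2}$ by its mixed second difference between $(w_1,w_2)$ and $(w_*,w_*)$. This difference is $O(w_1w_2/l^2)$. So the second term is $O(l^{-1})(\mathbb Ew|\zeta|)^2=O(l^{-1})\mathbb E\zeta^2$.

Similarly,
$$l\,\mathbb E\frac{\bar\zeta}{\bar w}=l\,\mathbb E\Big[\zeta_1\Big(\frac1{\bar w}-\frac1{\bar w'}\Big)\Big]=-\mathbb E\frac{\zeta_1(w_1-w_*)}{\bar w\bar w'}.$$
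This differs from $-\mathbb E(w\zeta)$ by at most $(\mathbb E\zeta^2)^{1/2}\{\mathbb E[w_1^2(1-1/(\bar w\bar w'))^2]\}^{1/2}$. The last factor is $o(1)$ by Hölder's inequality. ∎

## Appendix B. Proof of Theorem 3.1

### Step 1: Conditioning on the radii

Index $k$-NN by $j=0$ and interpolated-NN by $j=1$. Put $(l_0,\lambda_0)=(k,1)$ and $(l_1,\lambda_1)=(\lceil\lambda^dk\rceil,\lambda)$. Define $r_p(x)$ by $\mu(B(x,r_p(x)))=p$.

For every $x$, the mass $\mu(B(x,R_{l_j+1}))$ has the law of $P_j\sim\mathrm{Beta}(l_j+1,n-l_j)$. Given that this mass equals $p$, the $l_j$ nearest pairs, in random order, are i.i.d. copies of a pair $(X',Y')$ distributed as $(X,Y)$ conditioned on $X\in B(x,r_p(x))$. Let $\mathcal R_j(p)$ be the resulting conditional mean squared error at $x$, integrated against $\mu(dx)$. The MSE of algorithm $j$ is then $\mathbb E\mathcal R_j(P_j)$.

Call $p_j$ *typical* if $|np_j/l_j-1|\le k^{-1/4}$. Until Step 4 we fix typical $p_0,p_1$. The symbol $o(1)$ refers to $k\to\infty$ and $h\to0$. It is uniform in the typical $p_j$ and in the law of $Y$ given $X$. Constants depend only on $(d,\gamma,f)$, and all statements are for large $k$ and small $h$.

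Write $r_{p_j}(x)=\lambda_jh\rho_j(x)$. A ball of radius $t\rho$ about $x$ has mass $v_dt^d$ exactly when $\rho^d\int K_0(u)f(x+t\rho u)du=1$. By the implicit function theorem, the solution $\rho$ is smooth in $(x,t)$ near $t=0$. Hence
$$\rho_j\to\rho_*:=f^{-1/d}\quad\text{in }C^\infty.$$
For $|u|\le\lambda$, the map $x\mapsto x+h\rho_j(x)u$ is a diffeomorphism of $\mathbb T^d$ with Jacobian $1+O(h)$. So for $F\ge0$,
$$\int F(x+h\rho_j(x)u)\,\mu(dx)=(1+O(h))\int F\,d\mu.\tag{B.1}$$

For integrable $g$ supported in $\{|u|\le\lambda\}$, define
$$S_j[g]F(x)=\int g(u)F(x+h\rho_j(x)u)\,du,\qquad S_j=S_j[K_j],\qquad T_j\eta=\frac{S_j(f\eta)}{S_jf}.$$
Let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$, and define $\mathcal V_j$ by
$$\mathcal R_j(p_j)=\|\eta-T_j\eta\|_\mu^2+\mathcal V_j.$$
Put $\mathcal E=\sum_\xi\min(|\tau|^2,1)|\eta_\xi|^2$. Steps 2 and 3 prove, respectively,
$$\|\eta-T_0\eta\|_\mu^2-\|\eta-T_1\eta\|_\mu^2\ge c\,\mathcal D(\eta),\tag{B.2}$$
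$$k(\mathcal V_0-\mathcal V_1)\ge(1-A_1-o(1))\bar\sigma^2+c\,\mathcal E-C\,\mathcal D(\eta).\tag{B.3}$$

### Step 2: Bias

*The principal part.* We have $S_j=\operatorname{Op}(\widetilde K_j(\rho_j(x)|\tau|))$. Define
$$b_j(x,\tau)=\frac{1-\widetilde K_j(\rho_j(x)|\tau|)}{|\tau|^2},\qquad b_-=b_0-b_1,\qquad b_+=\frac{b_0+b_1}{f}.$$
These are smooth at $\tau=0$, since $\widetilde K_j(t)$ is an entire function of $t^2$. By Lemma A.2(i) with $\theta=\rho_1/\rho_0$, and since $1-m(t)\ge c\min(t^2,1)$,
$$b_-\ge c\langle\tau\rangle^{-2-s},\qquad b_+\ge c\langle\tau\rangle^{-2}.\tag{B.4}$$

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, and let $L$ be large. By (A.2), the oscillating parts of $\widetilde K_0$ and $\widetilde K_1$ are
$$\omega_0(t)=m(t),\qquad\omega_1(t)=\widetilde K_1(t)-\delta c_*(\lambda t)^{-s}.$$
Put $b_j^\flat=-\chi(|\tau|/L)\,\omega_j(\rho_j|\tau|)/|\tau|^2$ and $b_j^\sharp=b_j-b_j^\flat$. Form $b_\pm^\flat$ and $b_\pm^\sharp$ from these as above.

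For fixed $L$, the symbols $b_-^\sharp$ and $b_+^\sharp$ are regular of orders $-2-s$ and $-2$. By (A.2), each $b_\pm^\flat$ is a finite sum of symbols as in Lemma A.3(iii), with $q=-2$. In the same way, the symbol of $S_j$ is a regular symbol of order $-s$ plus symbols as in Lemma A.3(iii) with $q=0$.

Write $\|\cdot\|_*=\|\cdot\|_{(-2-s/2)}$. Using one fixed value of $L$, Lemma A.3 gives
$$\|\operatorname{Op}(b_-)v\|_{(s/2)}+\|\operatorname{Op}(b_+)v\|_{(-s/2)}\le C\|v\|_*,\qquad\|S_jF\|_{(s/2)}\le C\|F\|_{(-s/2)}.\tag{B.5}$$
For every large $L$ we also have $\|\operatorname{Op}(b_\pm^\flat)v\|_{(s/2)}\le CL^{s-a}\|v\|_*$. Together with (B.5), this shows that replacing $b_\pm$ by $b_\pm^\sharp$ changes $\langle\operatorname{Op}(b_-)v,\operatorname{Op}(b_+)v\rangle$ by at most $CL^{s-a}\|v\|_*^2$.

Pointwise, $|b_\pm^\flat|\le CL^{s-a}\langle\tau\rangle^{-2-s}$. So (B.4) gives $b_-^\sharp b_+^\sharp\ge2c\langle\tau\rangle^{-4-s}$ for large $L$, with $c$ independent of $L$. Apply Lemma A.3(ii), choosing first $L$ large and then $h$ small. This yields
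$$\operatorname{Re}\langle\operatorname{Op}(b_-)v,\operatorname{Op}(b_+)v\rangle\ge c\|v\|_*^2.\tag{B.6}$$

*Reduction to the principal part.* Both sides of (B.2) are continuous in $\eta\in L^2$ and unchanged by adding a constant. We may therefore assume that $\eta$ is smooth and that $F=f\eta$ is orthogonal to $f$. Let
$$V=\frac{\Delta f}f,\qquad H=-\Delta+V,\qquad v=h^2HF.$$
Since $H(f\psi)=-f^{-1}\nabla\cdot(f^2\nabla\psi)$, the kernel of $H$ is spanned by $f$.

The inverse of $H$ on $f^\perp$, extended by zero on $f$, is self-adjoint. By elliptic regularity it is bounded on every Sobolev space $H^r$. For $r\ge0$ we have $\|\cdot\|_{(r)}\asymp\|\cdot\|+h^r\|\cdot\|_{H^r}$. So the inverse is bounded for $\|\cdot\|_{(2+s/2)}$ uniformly in $h$, and by duality for $\|\cdot\|_*$. Thus $h^2\|F\|_*\le C\|v\|_*$. As $h^2(1-\Delta)F=v+h^2(1-V)F$, we obtain
$$h^2\|(1-\Delta)F\|_*\le C\|v\|_*.\tag{B.7}$$

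Next, $F-S_jF=\operatorname{Op}(b_j)(-h^2\Delta F)$. With
$$z_j=h^{-2}\Big(1-\frac f{S_jf}\Big)=\frac{\operatorname{Op}(b_j)\Delta f}{S_jf},$$
it follows that
$$D_j:=f\cdot(\eta-T_j\eta)=\operatorname{Op}(b_j)(-h^2\Delta F)+h^2z_jS_jF=\operatorname{Op}(b_j)v+h^2E_jF,\tag{B.8}$$
where $E_jF=z_jS_jF-\operatorname{Op}(b_j)(VF)$.

For a fixed smooth $\psi$, dominated convergence in the Fourier series gives $S_j\psi-\psi\to0$ and $\operatorname{Op}(b_j)\psi-b_j(\cdot,0)\psi\to0$ in $C^\infty$. Here we use that the $x$-derivatives of the symbols grow at most polynomially in $\tau$. Hence $z_j-b_j(\cdot,0)V\to0$ in $C^\infty$, and so $E_j\psi\to0$ in $C^\infty$.

Put $E_-=E_0-E_1$ and $E_+=f^{-1}(E_0+E_1)$. Since $z_j$ is bounded in $C^\infty$, (B.5) and Lemma A.3(i) give, for every $\psi$,
$$\|E_-\psi\|_{(s/2)}+\|E_+\psi\|_{(-s/2)}\le C\|\psi\|_{(-s/2)}.$$
Split $F$ at $|\xi|=N$. The part with $|\xi|\le N$ lies in a fixed finite-dimensional space, on which $E_\pm\to0$. The other part has $\|\cdot\|_{(-s/2)}$ norm at most $(N^{-2}+h^2)\|(1-\Delta)F\|_*$. Since $N$ is arbitrary, (B.7) yields
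$$h^2\|E_-F\|_{(s/2)}+h^2\|E_+F\|_{(-s/2)}=o(1)\|v\|_*.\tag{B.9}$$

The left side of (B.2) equals
$$\big\langle D_0-D_1,(D_0+D_1)/f\big\rangle=\big\langle\operatorname{Op}(b_-)v+h^2E_-F,\ \operatorname{Op}(b_+)v+h^2E_+F\big\rangle.$$
By (B.5), (B.6) and (B.9), it is at least $(c-o(1))\|v\|_*^2$. Finally, Leibniz's rule, Lemma A.3(i) and (B.7) give
$$\mathcal D(\eta)\le Ch^4\|(1-\Delta)\eta\|_*^2\le Ch^4\|(1-\Delta)F\|_*^2\le C\|v\|_*^2.$$
This proves (B.2).

### Step 3: Variance

Fix $j$ and $x$, and write $X'=x+h\rho_j(x)U$. The density of $U$ on $\{|u|<\lambda_j\}$ is $(1+O(h))/(v_d\lambda_j^d)$. Put
$$w=\frac{K_j(U)}{\mathbb EK_j(U)},\qquad\zeta=w\,\big(Y'-T_j\eta(x)\big).$$
Then $\mathbb E\zeta=0$, and the estimator is conditionally distributed as $T_j\eta(x)+\bar\zeta/\bar w$, with means over $l_j$ copies.

For $j=0$ we have $w\equiv1$. For $j=1$, the variable $w$ is bounded below and has a bounded moment of some order greater than two, because $\gamma<d/2$. For any function $\psi$,
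$$\frac k{l_j}\mathbb E[w^2\psi(U)]=\int(1+o(1))\,g_j(u)\psi(u)\,du,$$
where $o(1)$ is uniform in $(x,u)$. Define
$$\Gamma_j(x,u)=\eta(x+h\rho_j(x)u)-T_j\eta(x),\qquad N_j^2=\iint\Gamma_j^2\,g_j(u)\,du\,\mu(dx).$$
By (B.1), $(k/l_j)\int\mathbb E\zeta^2d\mu=(1+o(1))(A_j\bar\sigma^2+N_j^2)$, which is finite. Lemma A.4, applied at almost every $x$, and the Cauchy–Schwarz inequality give
$$k\mathcal V_0=(1+o(1))(\bar\sigma^2+N_0^2),\tag{B.10}$$
$$k\mathcal V_1\le(1+o(1))(A_1\bar\sigma^2+N_1^2)+2\|\eta-T_1\eta\|_\mu\Big\{\Big\|\int g_1\Gamma_1du\Big\|_\mu+o(1)(\bar\sigma+N_1)\Big\}.\tag{B.11}$$

For a new large constant $L$, split $\eta=\eta_{\rm lo}+\eta_{\rm mid}+\eta_{\rm hi}$ according to $|\tau|\le1/L$, $1/L<|\tau|\le L$ and $|\tau|>L$. Let $\epsilon_L$ denote quantities that do not depend on $(k,h,\eta)$ and tend to zero as $L\to\infty$. Until $L$ is fixed, $c$ and $C$ do not depend on $L$.

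*High frequencies.* For each fixed integrable $g$,
$$\|S_j[g]\eta_{\rm hi}\|\le\epsilon_L\|\eta_{\rm hi}\|.\tag{B.12}$$
Indeed, by (B.1) the operator norm of $S_j[g]$ is at most $C\|g\|_{L^1}$, so it suffices to treat smooth $g$ with compact support in $\{|u|<\lambda\}$. Write $\eta_{\rm hi}=h^2\Delta\psi$ with $\|\psi\|\le L^{-2}\|\eta_{\rm hi}\|$. Integration by parts in $u$ gives $S_j[g]\eta_{\rm hi}=\rho_j^{-2}S_j[\Delta g]\psi$, which proves (B.12).

The operator $T_j$ averages over $u$ with a probability density $(1+O(h))K_j(u)$. Hence also $\|T_j\eta_{\rm hi}\|\le(\epsilon_L+o(1))\|\eta_{\rm hi}\|$.

*Low frequencies.* We have $h\|\nabla\eta_{\rm lo}\|\le\mathcal E^{1/2}$ and $h^2\|\nabla^2\eta_{\rm lo}\|\le\mathcal E^{1/2}/L$. Taylor's formula and (B.1) give, uniformly in $|u|\le\lambda$,
$$\big\|\eta_{\rm lo}(\cdot+h\rho_ju)-\eta_{\rm lo}-h\rho_*u\cdot\nabla\eta_{\rm lo}\big\|\le(\epsilon_L+o(1))\mathcal E^{1/2}.$$
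Since $\int uK_j(u)du=0$, a bound of the same form holds for $\|T_j\eta_{\rm lo}-\eta_{\rm lo}\|$.

*Combination.* Let $\Theta$ denote any quantity of the form $(\epsilon_L+o(1))\mathcal E^{1/2}+C\|\eta_{\rm mid}\|$. We have shown that $\Gamma_j$ is within $\Theta$, in $L^2(\mu\otimes g_j\,du)$, of
$$h\rho_*(x)\,u\cdot\nabla\eta_{\rm lo}(x)+\eta_{\rm hi}(x+h\rho_j(x)u).$$
The inner product of these two summands is at most $\epsilon_L\mathcal E$ in absolute value, by (B.12) applied to the coordinates of $u\,g_j(u)$. Since $g_j$ is radial, it follows that
$$\big|N_j^2-B_j\|h\rho_*\nabla\eta_{\rm lo}\|_\mu^2-A_j\|\eta_{\rm hi}\|_\mu^2\big|\le C\Theta(\mathcal E^{1/2}+\Theta),$$
$$\Big\|\int g_1\Gamma_1du\Big\|_\mu\le\Theta,\qquad\|\eta-T_1\eta\|_\mu\le C\mathcal E^{1/2}+\Theta.$$
Substituting into (B.10) and (B.11), we get
$$\begin{aligned}k(\mathcal V_0-\mathcal V_1)\ge{}&(1-A_1-o(1))\bar\sigma^2+(B_0-B_1)\|h\rho_*\nabla\eta_{\rm lo}\|_\mu^2\\&+(1-A_1)\|\eta_{\rm hi}\|_\mu^2-C\Theta(\mathcal E^{1/2}+\Theta).\end{aligned}$$
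By Lemma A.2(ii), the second and third terms add up to at least $3c(\mathcal E-\|\eta_{\rm mid}\|^2)$ for some $c>0$. With this $c$, Young's inequality bounds the subtracted term by $(c+\epsilon_L+o(1))\mathcal E+C\|\eta_{\rm mid}\|^2$. Now fix $L$ large. Since $\|\eta_{\rm mid}\|^2\le\max(L^4,L^s)\,\mathcal D(\eta)$, we obtain (B.3).

### Step 4: Atypical radii and conclusion

For all $p\in(0,1)$ we have $r_p(x)\asymp p^{1/d}$, uniformly in $x$. Parseval's identity gives $\|\eta(\cdot+z)-\eta\|^2\le(4+|z|^2/h^2)\mathcal E$. Integrating over $z$ in balls of radius comparable to $p^{1/d}$, we find
$$\int\mathbb E\big(\eta(X')-\eta(x)\big)^2\mu(dx)\le C\{1+(np/k)^{2/d}\}\mathcal E,\qquad\int\mathbb E\sigma^2(X')\,\mu(dx)\asymp\bar\sigma^2.\tag{B.13}$$
Each estimator is a convex combination of the $Y^i$, so its squared error is at most $\sum_{i\le l_j}(Y^i-\eta(x))^2$. Therefore
$$\mathcal R_j(p)\le Ck\{1+(np/k)^{2/d}\}(\bar\sigma^2+\mathcal E).$$

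Take $P_0$ and $P_1$ independent, and let $\Omega$ be the event that both are typical. Binomial Chernoff bounds give $P(\Omega^c)\le Ce^{-c\sqrt k}$. Also $\mathbb E(nP_j/k)^4\le C$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\mathcal R_j(P_j)1_{\Omega^c}]=o(1/k)(\bar\sigma^2+\mathcal E).\tag{B.14}$$
Combining (B.2), (B.3) and (B.14),
$$\mathbb E\mathcal R_0(P_0)-\mathbb E\mathcal R_1(P_1)\ge(c-o(1))\mathcal D(\eta)+\frac{(1-A_1-o(1))\bar\sigma^2+(c-o(1))\mathcal E}{k}.$$
All the $o(1)$ terms are uniform in the law of $Y$ given $X$, and they are small once $k_0\le k\le n/k_0$ with $k_0$ large. The theorem follows with $c_0=(1-A_1)/2$. ∎

## Appendix C. Proof of Corollary 3.2

In this appendix constants may depend on the whole distribution.

*An upper bound for $k$-NN.* Center $\eta$ so that its zeroth Fourier coefficient vanishes. The first expression for $D_0$ in (B.8), the splitting of $b_0$, and Lemma A.3 give
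$$\|\eta-T_0\eta\|_\mu^2\le Ch^4\|(1-\Delta)\eta\|_{(-2)}^2\le C\mathcal B,\qquad\mathcal B:=\sum_\xi\min(|\tau|^4,1)|\eta_\xi|^2.$$
Together with (B.10) and (B.14), this shows that for large $k$ and small $h$,
$$\mathrm{MSE}(k,n,1)\le C(1/k+\mathcal B).\tag{C.1}$$
In particular, $\mathrm{MSE}(n,1)\to0$.

*The optimal $k$ lies in the range of Theorem 3.1.* Let $k_n$ minimize $\mathrm{MSE}(k,n,1)$. By (B.13), $\mathrm{MSE}(k,n,1)\ge c\bar\sigma^2/k$ for all $k$, so $k_n\to\infty$.

Let $\mathcal A_p\eta(x)$ be the $\mu$-average of $\eta$ over $B(x,r_p(x))$. It is continuous in $(p,x)\in(0,1]\times\mathbb T^d$, and $\mathrm{MSE}(k,n,1)\ge\mathbb E\|\eta-\mathcal A_{P_0}\eta\|_\mu^2$. Suppose $k_n/n\to p>0$ along a subsequence. Then $P_0\to p$ in probability, and Fatou's lemma gives $\eta=\mathcal A_p\eta$ almost everywhere.

So $\eta$ has a continuous version that equals its average over a ball about each point. Its set of maximizers is then open and closed, which makes $\eta$ constant. This is a contradiction. Hence $k_n/n\to0$, and Theorem 3.1 with $k=k_n$ proves the first assertion.

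*The constant factor.* By Theorem 3.1 and (C.1), it suffices to show that $\mathcal B\le C\mathcal D(\eta)$ for small $h$. If $\eta\in H^2$ is nonconstant, both sides are of exact order $h^4$.

In the other case, let $\Sigma(N)=\sum_{|\xi|>N}|\eta_\xi|^2$. There is $L>1$ with $\Sigma(LN)\le\Sigma(N)/2$ for all large $N$. Then
$$\mathcal B\le\mathcal D(\eta)+\Sigma(1/h)\le\mathcal D(\eta)+2\{\Sigma(1/h)-\Sigma(L/h)\}\le(1+2L^s)\mathcal D(\eta).\qquad∎$$

## Appendix D. Proof of Theorem 4.1

Let $K$ be the probability density proportional to $\phi(|u|)1\{|u|<1\}$, and put $A=v_d\int K^2\in[1,\infty]$. Since $\phi$ is nonincreasing, $K$ is a mixture of uniform densities on centered balls. The mixing radius $M$ has law proportional to $r^d|d\phi|(r)$ on $(0,1]$, and
$$\widetilde K(t)=\mathbb E\,m(Mt).$$
Because $\phi$ is positive and nonconstant, $M$ is not almost surely constant. Condition (a) says that $\mathbb EM^{-a}<\infty$, and condition (b) says that $A=\infty$.

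### Step 1: A limiting problem

For $z\in[0,\infty)$ and $t>0$, put
$$\Psi_0(z)=Az^{-d}\in(0,\infty],\qquad\Psi_t(z)=(1-\widetilde K(zt))^2.$$
Set $\Psi_0(\infty)=0$ and $\Psi_t(\infty)=1$. We claim that there are distinct $t_1,\dots,t_J>0$ and numbers $q_1,\dots,q_J>0$ such that
$$Q_1:=\inf_{z\in[0,\infty]}\Big\{\Psi_0(z)+\sum_jq_j\Psi_{t_j}(z)\Big\}>Q_0:=1+\sum_jq_j(1-m(t_j))^2.\tag{D.1}$$
If $A=\infty$, take $J=1$, any $t_1$ with $0<m(t_1)<1$, and $q_1$ large.

Now assume (a) and $A<\infty$, and suppose the claim is false. Fix $N>0$, and consider the convex cone in $C[0,\infty]$ generated by $\min(\Psi_0,N)-1$ and the functions $\Psi_t-(1-m(t))^2$, $t>0$. This cone contains no strictly positive function. Otherwise, after a small perturbation and a rescaling, the first generator would have coefficient one, and (D.1) would hold.

By the Hahn–Banach and Riesz theorems, some probability measure on $[0,\infty]$ gives every generator a nonpositive integral. Letting $N\to\infty$ along a weakly convergent subsequence, we obtain a random variable $\Lambda\in[0,\infty]$ with
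$$\mathbb E\Lambda^{-d}\le1,\qquad\mathbb E\Psi_t(\Lambda)\le(1-m(t))^2\quad\text{for all }t>0.$$
The first inequality gives $\Lambda>0$. Letting $t\to0$ in the second gives $\Lambda<\infty$.

Take $M$ independent of $\Lambda$, and let $Z=\Lambda M$. By Jensen's inequality,
$$\mathbb E\,m(Zt)\ge m(t)\quad\text{for all }t>0.$$
Since $a\le d$, condition (a) gives $\mathbb EZ^{-a}<\infty$. The function $t^am(t)$ is bounded and equals $C\cos(t-\theta)+o(1)$ as $t\to\infty$, where $\theta=\pi a/2$. Multiplying the last display by $t^a$ and using dominated convergence, we get
$$\mathbb E[Z^{-a}\cos(Zt-\theta)]-\cos(t-\theta)\ge-o(1)\qquad(t\to\infty).$$

Multiply by the nonnegative function $1+\cos(t-\theta)$, average over $t\in[0,T]$, and let $T\to\infty$. For $z>0$, the average of $\cos(zt-\theta)\{1+\cos(t-\theta)\}$ tends to $\frac121\{z=1\}$. Therefore $\frac12P(Z=1)-\frac12\ge0$, that is, $\Lambda M=1$ almost surely. By independence $M$ is then constant, a contradiction. This proves (D.1).

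### Step 2: Passing to the estimators

Let $X$ be uniform and let the noise have unit variance. The joint law of the displacements $U_i=X^i-x$ does not depend on $x$. By Parseval's identity,
$$\mathrm{MSE}(l,n,\phi)=\mathbb E\sum_{i\le l}W_i^2+\sum_\xi|\eta_\xi|^2\,\mathbb E\Big|1-\sum_{i\le l}W_ie^{i\xi\cdot U_i}\Big|^2.\tag{D.2}$$
It suffices to treat $\alpha\in(1,2)$. Let $k_n=\lceil n^{2\alpha/(2\alpha+d)}\rceil$ and $h_n=(k_n/(v_dn))^{1/d}$, so that $1/k_n\asymp h_n^{2\alpha}$. With $e=(1,0,\dots,0)$, define
$$\xi_{j,n}=2\pi\Big\lceil\frac{t_j}{2\pi h_n}\Big\rceil e,\qquad\eta^{(n)}(x)=\sum_j\sqrt{2q_j/k_n}\,\cos(\xi_{j,n}\cdot x).$$
Suppose $(l_n/k_n)^{1/d}\to z\in[0,\infty]$ along a subsequence. We claim that, with $l=l_n$,
$$\liminf k_n\mathbb E\sum_iW_i^2\ge\Psi_0(z),\tag{D.3}$$
and that, if $z>0$,
$$\sum_iW_ie^{i\xi_{j,n}\cdot U_i}\to\widetilde K(zt_j)\quad\text{in probability},\tag{D.4}$$
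where $\widetilde K(\infty)=0$.

For $z=0$, use $\sum_iW_i^2\ge1/l$. For $z>0$, we have $l\to\infty$ and $R_{l+1}/h_n\to z$ in probability. Given $R_{l+1}=r$, the points $U_i/r$, in random order, are i.i.d. uniform on
$$\mathcal U_r=\{|u|<1\}\cap[-\tfrac1{2r},\tfrac1{2r})^d.$$
These sets contain a fixed ball about the origin, since $r$ is bounded. So the unnormalized weights are uniformly integrable, with means bounded below. By the weak law of large numbers, the left side of (D.4) equals
$$\frac{\int_{\mathcal U_r}K(u)e^{ir\xi_{j,n}\cdot u}du}{\int_{\mathcal U_r}K(u)du}\bigg|_{r=R_{l+1}}+o_P(1).$$

If $z<\infty$, then $\mathcal U_{R_{l+1}}$ is the unit ball with probability tending to one, which gives (D.4). The law of large numbers also gives $l\sum_iW_i^2\to A$ in probability, even if $A=\infty$. So (D.3) follows from Fatou's lemma. If $z=\infty$, then (D.3) is trivial. In this case (D.4) follows from the Riemann–Lebesgue lemma, which holds uniformly over the $L^1$-compact family $\{K1_{\mathcal U_r}\}$.

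For rank-based weights, Fatou's lemma gives $\liminf l\sum_iW_i^2\ge A$ as $l\to\infty$, so (D.3) holds again. The estimator is a mixture of $I$-NN estimators with $P(I=i)=i(W_i-W_{i+1})$, where $W_{l+1}=0$. The formula $P(I\le i)=\sum_{i'\le i}W_{i'}-iW_{i+1}$ shows that $(I/l)^{1/d}$ converges in law to $M$. So (D.4) follows from the case $\phi\equiv1$ just proved.

Now apply (D.2) to the regression function $\eta^{(n)}$. By (D.3), (D.4) and the compactness of $[0,\infty]$,
$$\liminf_nk_n\mathrm{MSE}(n,\phi)\ge Q_1,\qquad k_n\mathrm{MSE}(k_n,n,1)\to Q_0.\tag{D.5}$$

### Step 3: A single regression function

For $k_n$-NN, the $U_i$ are conditionally i.i.d. and symmetric given $R_{k_n+1}$. The coefficient of $|\eta_\xi|^2$ in (D.2), for a fixed $\xi$, is therefore $O(h_n^4+h_n^2/k_n)$. This is $o(1/k_n)$ because $\alpha<2$.

We can thus choose $n_1<n_2<\cdots$ growing so fast that:

* the functions $\eta^{(n_i)}$ have disjoint sets of frequencies, and $h_{n_{i+1}}\le h_{n_i}/2$;
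* at sample size $n_i$, the frequencies of $\eta^{(n_1)},\dots,\eta^{(n_{i-1})}$ contribute $o(1/k_{n_i})$ to the MSE of $k_{n_i}$-NN;
* $\sum_{i'>i}1/k_{n_{i'}}=o(1/k_{n_i})$.

Let $\eta=\sum_i\eta^{(n_i)}$. The coefficient of every $|\eta_\xi|^2$ in (D.2) lies in $[0,4]$. At sample size $n_i$, the other summands of $\eta$ therefore cannot lower $\mathrm{MSE}(n_i,\phi)$, and they raise $\mathrm{MSE}(k_{n_i},n_i,1)$ by only $o(1/k_{n_i})$. By (D.5),
$$\liminf_{i\to\infty}\frac{\mathrm{MSE}(n_i,\phi)}{\mathrm{MSE}(n_i,1)}\ge\frac{Q_1}{Q_0}=:1+\varepsilon.$$

Finally, $\|\nabla^r\eta^{(n)}\|_\infty\le Ch_n^{\alpha-r}$ for $r=0,1,2$. Hence
$$|\nabla\eta(x)-\nabla\eta(y)|\le C\sum_i\min\big\{h_{n_i}^{\alpha-1},\,|x-y|\,h_{n_i}^{\alpha-2}\big\}\le C|x-y|^{\alpha-1},$$
so $\eta\in C^\alpha(\mathbb T^d)$. ∎

## Appendix E. Proof of Corollary 4.4

Repeat Appendix D with $|\cdot|$ denoting the new norm and $v_d$ the volume of its unit ball. Take $e=(1,0,\dots,0)$ for $\mathcal L_\infty$ and $e=(1,\dots,1)$ for $\mathcal L_1$. Define $\widetilde K(t)=\int K(u)e^{it\,e\cdot u}du$, and define $m$ in the same way from the uniform density on the unit ball.

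For $U$ uniform on the unit ball, $e\cdot U$ has an even density that is continuous and piecewise polynomial on $[-1,1]$. This density is positive at $\pm1$, because $e$ is normal to a face. Integration by parts gives
$$t\,m(t)=C\sin t+o(1),\qquad C>0.$$
The proof in Appendix D therefore applies with $a=1$, provided $A=\infty$ or $\mathbb EM^{-1}<\infty$.

One of these always holds. If $A<\infty$ and $d\ge3$, the Cauchy–Schwarz inequality gives
$$\mathbb EM^{-1}=C\int_0^1\phi(t)t^{d-2}dt\le C\Big(\int_0^1\phi(t)^2t^{d-1}dt\Big)^{1/2}\Big(\int_0^1t^{d-3}dt\Big)^{1/2}<\infty.\qquad∎$$
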